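# A Cauchy Sequence Proof of Strong Convergence for a Fixed Point and Variational Inclusion Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of a known strong convergence theorem in a real Hilbert space. It concerns a hybrid projection algorithm for finding a fixed point of a nonexpansive mapping that is also a zero of the sum of an inverse-strongly monotone mapping and a maximal monotone mapping. We keep the original hypotheses: such a point exists, the anchor weights lie in $(0,1)$ and tend to zero, and the step sizes stay away from the ends of their admissible interval. We show that every half-space built by the algorithm contains all but finitely many iterates, so that the iterates form a Cauchy sequence. The proof needs one elementary inequality and makes no use of weak convergence.

## 1. Introduction

Given a real Hilbert space $H$ and mappings $A:H\to H$ and $M:H\to 2^H$, consider the variational inclusion
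$$0\in Au+Mu, \tag{1.1}$$
and write $VI(H,A,M)$ for its solution set.

**Special Cases**

(1) For $M=0$, the solutions are the zeros of $A$.

(2) When $M$ is the normal cone mapping of a nonempty closed convex set, (1.1) is the variational inequality for $A$ on that set.

The main theorem of [1], restated as Theorem 3.1 below, says that a hybrid (or CQ) algorithm converges strongly to a solution of (1.1) fixed by a given nonexpansive mapping $T$. Such algorithms go back to Haugazeau [2] and were developed in [3–6]. The half-spaces used in [1] are those of Martinez-Yanes and Xu [7].

The simplest earlier approach that we know is the weak-to-strong argument of Bauschke and Combettes [4]. It is also the pattern of [1], and it remains standard in recent accounts [8, 9]. After showing that the iterates are bounded and their residuals tend to zero, it has four further stages:

(i) extract weak cluster points by weak compactness;

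(ii) show that they are fixed by $T$, using the demiclosedness principle;

(iii) show that they solve (1.1), for which [1] uses a theorem on the maximality of $A+M$;

(iv) recover strong convergence from weak lower semicontinuity of the norm and the Kadec–Klee property.

Direct Cauchy arguments are known for *modified* algorithms whose constraint sets are nested by construction; see Su, Wang and Shang [10] and Bauschke, Chen and Wang [11]. These are the works closest to ours in method. Their arguments do not apply as they stand to the algorithm of [1], which keeps only two half-spaces at each step.

In this paper, we show that no modification is needed. Each half-space $C_n$ either is the whole space or contains the common solutions with a positive margin. Late iterates are approximate solutions, so they lie in $C_n$ too, although the algorithm has discarded that constraint. This observation takes the place of nestedness, and stages (i)–(iv) give way to a passage to a limit in norm.

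The observation is Step 3 of our proof, and to our knowledge it is new. Steps 1 and 2 are a shortened form of the usual opening of hybrid proofs, and the Cauchy estimate in Step 4 is the one used in [10, 11]. The general idea of replacing weak cluster points by approximate solutions is familiar from proof mining [12].

## 2. Preliminaries

Throughout, $\to$ denotes convergence in norm. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. For $\alpha>0$, a mapping $A:H\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in H.$$
Such a mapping is $\frac1\alpha$-Lipschitz by the Cauchy–Schwarz inequality.

We write $P_Kx$ for the point of $K$ nearest to $x$, when there is exactly one. By the projection theorem, this is so whenever $K$ is nonempty, closed and convex, and then
$$\langle P_Kx-v,\,P_Kx-x\rangle\le0,\qquad\forall v\in K. \tag{2.1}$$

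**Definition 2.1** A mapping $M:H\to2^H$ is *monotone* if $\langle u-u',y-y'\rangle\ge0$ whenever $u\in My$ and $u'\in My'$. As in [1], it is *maximal monotone* if, in addition, $I+\lambda M$ is onto for every $\lambda>0$. In that case $J_{M,\lambda}x$ denotes the point $y$ with $x-y\in\lambda My$, which is unique by monotonicity.

Our only lemma is a version, with a residual term, of the standard estimate for a forward–backward step (compare [13]).

**Lemma 2.1** *Let $A$ be $\alpha$-inverse-strongly monotone, let $M$ be maximal monotone, and let $\lambda>0$. If $y=J_{M,\lambda}(x-\lambda Ax)$ and $e\in Av+Mv$, then*
$$\|y-v\|^2+\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2\le\|x-v\|^2+2\lambda\langle e,v-y\rangle. \tag{2.2}$$

**Proof** Put $d=Ax-Av$. Since $\frac{x-y}{\lambda}-Ax\in My$ and $e-Av\in Mv$, we have
$$\Big\langle\frac{x-y}{\lambda}-e,\;y-v\Big\rangle\ \ge\ \langle d,y-v\rangle\ \ge\ \alpha\|d\|^2-\|d\|\,\|x-y\|\ \ge\ -\frac{\|x-y\|^2}{4\alpha}.$$
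Multiply by $2\lambda$ and use $2\langle x-y,y-v\rangle=\|x-v\|^2-\|x-y\|^2-\|y-v\|^2$. $\square$

## 3. Strong convergence theorem

**Theorem 3.1** ([1, Theorem 3.1]) *On a real Hilbert space $H$, let $A:H\to H$ be $\alpha$-inverse-strongly monotone, $M:H\to 2^H$ maximal monotone and $T:H\to H$ nonexpansive, with $\Omega:=F(T)\cap VI(H,A,M)\ne\emptyset$. Let $t_n\in(0,1)$ with $t_n\to0$, and let $\lambda_n\in[a,b]$, where $0<a<b<2\alpha$. For any $x_0\in H$, the algorithm*
$$
\begin{cases}
y_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\
z_n=t_nx_0+(1-t_n)Ty_n,\\
C_n=\{v\in H:\|z_n-v\|^2\le\|x_n-v\|^2+t_n(\|x_0\|^2+2\langle x_n-x_0,v\rangle)\},\\
Q_n=\{v\in H:\langle x_n-v,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0
\end{cases} \tag{3.1}
$$
*is well defined, and $x_n\to P_\Omega x_0$.*

**Proof** The two sides of the inequality defining $C_n$ equal, respectively,
$$t_n\|x_0-v\|^2+(1-t_n)\|Ty_n-v\|^2-t_n(1-t_n)\|x_0-Ty_n\|^2,$$
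$$t_n\|x_0-v\|^2+(1-t_n)\|x_n-v\|^2+t_n\|x_n\|^2.$$
Put $\delta_n=t_n\|x_0-Ty_n\|^2+\frac{t_n}{1-t_n}\|x_n\|^2$ and $r_n=\|x_n-x_0\|$. Then
$$C_n=\{v:\|Ty_n-v\|^2\le\|x_n-v\|^2+\delta_n\},\qquad Q_n=\{v:\|x_n-v\|^2\le\|x_0-v\|^2-r_n^2\}. \tag{3.2}$$
We use these descriptions from now on. Both sets are closed and convex, since $\|v\|^2$ cancels from each inequality.

*Step 1. The algorithm is well defined.* Let $p\in\Omega$ and $c=1-\frac{b}{2\alpha}>0$. Whenever $x_n$ is defined, (2.2) with $v=p$ and $e=0$ gives
$$\|Ty_n-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-c\|x_n-y_n\|^2, \tag{3.3}$$
so $\Omega\subset C_n$. If also $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and $C_n\cap Q_n\subset Q_{n+1}$ by (2.1). Since $Q_0=H$, induction shows that all the iterates are defined and
$$\Omega\subset C_0\cap\dots\cap C_{n-1}\subset Q_n. \tag{3.4}$$

*Step 2. The residuals tend to zero.* From $p\in Q_n$ we get $r_n\le\|x_0-p\|$. Hence $\{x_n\}$ is bounded, so are $\{y_n\}$ and $\{Ty_n\}$ by (3.3), and $\delta_n\to0$. From $x_{n+1}\in Q_n\cap C_n$ we get
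$$\|x_n-x_{n+1}\|^2\le r_{n+1}^2-r_n^2,\qquad \|Ty_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\delta_n.$$
Thus $r_n$ is nondecreasing with a finite limit $r$, and $Ty_n-x_n\to0$. Then (3.3) yields $y_n-x_n\to0$. Since $A$ is Lipschitz and $\lambda_n\ge a$, the vectors
$$e_n:=\frac{x_n-y_n}{\lambda_n}-Ax_n+Ay_n\in Ay_n+My_n$$
also tend to $0$.

*Step 3. For each fixed $n$, we have $x_m\in C_n$ for all large $m$.* By (2.2) with $v=y_m$ and $e=e_m$,
$$\|Ty_n-Ty_m\|^2\le\|y_n-y_m\|^2\le\|x_n-y_m\|^2+2\lambda_n\langle e_m,y_m-y_n\rangle.$$
The sequences involved are bounded, and $Ty_m-x_m$, $y_m-x_m$ and $e_m$ tend to $0$. Therefore
$$\limsup_{m\to\infty}\big(\|Ty_n-x_m\|^2-\|x_n-x_m\|^2\big)\le0. \tag{3.5}$$
This proves the claim if $\delta_n>0$. If $\delta_n=0$, then $Ty_n=x_0$ because $t_n>0$. In that case $p\in Q_n$ and (3.3) give $r_n^2\le\|Ty_n-p\|^2-\|x_n-p\|^2\le0$. So $x_n=x_0=Ty_n$ and $C_n=H$.

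*Step 4. Convergence.* By Step 3 and (3.4), each $Q_n$ contains $x_m$ for all large $m$. For these $m$,
$$\|x_n-x_m\|^2\le r^2-r_n^2.$$
The right side tends to $0$ as $n\to\infty$, so there are arbitrarily small balls containing a tail of $\{x_m\}$. Hence $\{x_m\}$ is a Cauchy sequence. Let $w$ be its limit.

By Step 2, $y_m\to w$ and $Ty_m\to w$, so $Tw=w$. For $u=J_{M,\alpha}(w-\alpha Aw)$, inequality (2.2) gives
$$\|u-y_m\|^2\le\|w-y_m\|^2+2\alpha\langle e_m,y_m-u\rangle\to0.$$
So $u=w$, that is, $-Aw\in Mw$. Thus $w\in\Omega$. Finally, every $p\in\Omega$ lies in every $Q_n$, and letting $n\to\infty$ in (3.2) gives
$$\|x_0-w\|^2+\|w-p\|^2\le\|x_0-p\|^2.$$
Therefore $w$ is the unique point of $\Omega$ nearest to $x_0$. $\square$

**Remark 3.1** The two terms of the margin $\delta_n$ also appear in He and Shi [14, Section 7], who subtract them in defining their half-spaces. In Step 3 we make use of the margin instead.

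**Remark 3.2** The hypothesis $t_n>0$ enters only at the end of Step 3. Theorem 3.1 does not require it, but the method also allows $t_n=0$ at the cost of one more tool. Let
$$f_n(v)=\|Ty_n-v\|^2-\|x_n-v\|^2-\delta_n,\qquad g_n(v)=\langle x_n-v,x_n-x_0\rangle.$$
These functions are continuous and affine. The Lagrange multiplier rule for affine inequality constraints gives $\sigma_n,\tau_n\ge0$ with
$$x_0-x_{n+1}=\sigma_n\nabla f_n+\tau_n\nabla g_n,\qquad \sigma_nf_n(x_{n+1})=\tau_ng_n(x_{n+1})=0.$$
Hence $g_{n+1}=\sigma_nf_n+\tau_ng_n$. Since $g_0=0$, induction and (3.5) give $\limsup_m g_n(x_m)\le0$. This says that $\limsup_m\|x_n-x_m\|^2\le r^2-r_n^2$, which suffices for Step 4.

## 4. Applications

We close by recovering the application given in [1], using the reduction made there. For $0\le k<1$, a mapping $R:H\to H$ is *$k$-strictly pseudocontractive* if
$$\|Rx-Ry\|^2\le\|x-y\|^2+k\|(I-R)x-(I-R)y\|^2,\qquad\forall x,y\in H. \tag{4.1}$$

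**Theorem 4.1** ([1, Theorem 4.1]) *On a real Hilbert space $H$, let $T:H\to H$ be nonexpansive and $R:H\to H$ be $k$-strictly pseudocontractive, with $F(T)\cap F(R)\ne\emptyset$. Let $t_n\in(0,1)$ with $t_n\to0$, and let $\lambda_n\in[a,b]$, where $0<a<b<1-k$. Then algorithm (3.1), with its first line replaced by $y_n=(1-\lambda_n)x_n+\lambda_nRx_n$, converges strongly to $P_{F(T)\cap F(R)}x_0$ for every $x_0\in H$.*

**Proof** Substituting $R=I-A$ in (4.1) and expanding gives $\langle Ax-Ay,x-y\rangle\ge\frac{1-k}{2}\|Ax-Ay\|^2$. Theorem 3.1 now applies with $\alpha=\frac{1-k}{2}$ and $M=0$, for which $J_{M,\lambda}=I$ and $VI(H,A,M)=F(R)$. $\square$
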